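# Training instances versus iterations: tight bounds for problems that share an unknown preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) and conjugate gradient (CG) methods are often run on many related problems, and earlier problems can be used to accelerate later ones. We determine how much acceleration $m$ training instances can buy. Instances are drawn from a distribution over $\mathbb R^N$-valued minimization problems. We assume that one unknown preconditioner places the spectra of all Hessians in $[1,\kappa]$, with $\kappa\ge2$ known. A solver sees the training instances in full and pays only for gradient evaluations on a fresh instance, in exact arithmetic.

For quadratic objectives and relative energy-norm error $e^{-\ell}\le1/10$, reached with probability $3/4$, the minimax number of evaluations is, up to absolute constants,

$$\ell\cdot\min\Big\{n,\ \kappa,\ \frac nm+(\kappa n)^{1/3},\ \sqrt{\kappa\Big(1+\frac nm\Big)}\Big\},\qquad n=\frac N\ell .$$

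The lower bound holds for every randomized solver, and CG with a learned preconditioner attains it. The curve can have a polynomially long plateau, on which more data gains only a constant factor. For twice differentiable objectives under the same assumption, we show that $\Theta(N/\delta)$ instances are necessary and sufficient to lower the condition number from $\kappa^2$ to $O(\kappa)$ with probability $1-\delta$, for $N\ge2$ and $\delta\le1/4$.

## 1 Introduction

Gradient descent (GD) and the conjugate gradient (CG) method of Hestenes and Stiefel (1952) are basic tools of unconstrained optimization. Their speed depends on conditioning. A preconditioner, which is a matrix-valued step size, can improve the conditioning by an arbitrarily large factor. When many related problems have to be solved, it is natural to learn from the earlier ones. Existing approaches average past matrices (Powell and Elman, 2009), carry over quasi-Newton information (Morales and Nocedal, 2000), recycle Krylov subspaces (Parks et al., 2006), or train a neural optimizer (Andrychowicz et al., 2016).

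Gupta and Roughgarden (2017) modelled such tuning as statistical learning. They showed that $\tilde O(H^3/\epsilon^2)$ instances suffice to learn a GD step size with excess iteration count $1+\epsilon$, where $H$ bounds the number of iterations. Our starting point is the work of Jiao, Liu and Chen (2024). They introduced the sum of distances to the optimum as a cost and obtained an $\tilde O(H^4/\epsilon^2)$ bound for a two-parameter CG iteration. They named lower bounds and large-scale problems as directions for further research.

Since then, Sharma (2025) has obtained $\tilde O(H^3/\epsilon^2)$ bounds for step size and momentum on piecewise polynomial objectives. Sharma (2026) proved capacity lower bounds and hardness of empirical risk minimization. For linear systems, Khodak et al. (2024) learn the relaxation parameter of a preconditioner. All these results measure excess cost within a fixed parametric family. Other work constructs a preconditioner for a single problem (Dunagan and Harvey, 2007; Jambulapati et al., 2023; Gao et al., 2025).

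Oracle lower bounds apply to all algorithms, but they do not allow for training data (Nemirovski and Yudin, 1983; Braverman et al., 2020; Dereziński, Epperly and Meyer, 2026). The two lines of work leave the following question between them. *After seeing $m$ instances, how many iterations does the best possible learned solver need on the next one?*

We answer it for quadratics under a matrix form of the guaranteed-progress assumption of Gupta and Roughgarden. We assume that some unknown preconditioner places all Hessian spectra in $[1,\kappa]$, where $\kappa\ge2$ is known. Training instances are given in full, arithmetic is exact, and only gradient evaluations on the new instance are counted. Our contributions are the following.

1. **The learning curve.** For quadratics, we determine the minimax number of evaluations up to absolute constants, simultaneously in the sample size, the dimension $N$, the bound $\kappa$ and the accuracy (Theorem 5). For example, take $\kappa=N$ and constant accuracy. The optimal count is of order $N/m$ until $m=N^{1/3}$. It stays at $N^{2/3}$ until $m=N^{2/3}$, and then falls as $N/\sqrt m$ until it reaches $\sqrt N$.

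2. **Optimality of preconditioned CG.** CG with one learned matrix attains this curve. In the worst case over such distributions, no form of recycling, deflation or neural prediction improves on it by more than a constant factor. The same holds for the cost of Jiao, Liu and Chen, normalized and measured in the energy norm (Corollary 2).

3. **A threshold for GD.** For twice differentiable objectives, one instance yields condition number $\kappa^2$, and $18N/\delta$ instances yield $16\kappa$ with probability $1-\delta$. For $N\ge2$ and $\delta\le1/4$, fewer than $N/(24\delta)$ instances cannot guarantee anything below $\kappa^2$ (Theorem 2). The standard count for sampled convex constraints gives $O(N^2/\delta)$ instances, without the factor 16 (Calafiore and Campi, 2005).

Section 2 describes the model. Section 3 presents the learning algorithm and treats GD. Section 4 proves the matching bounds for CG, and Section 5 concludes. Proofs are in the appendix.

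## 2 Background of learning complexity

We keep the four components of the framework of Gupta and Roughgarden, but place no parametric restriction on the algorithms.

- An instance is a pair $x=(f,z_0)$. Here $f:\mathbb R^N\to\mathbb R$ is twice continuously differentiable and strongly convex, with minimizer $z^*\ne z_0$. We write $\mathcal H_x$ for the set of its Hessians. A *quadratic instance* has $f(z)=\frac12z^\top Az-b^\top z$.
- Training and test instances are drawn independently from an unknown distribution $\mathcal D$.
- The algorithms are the learned solvers of Definition 1 below.
- The cost is the number of gradient evaluations needed to reach $e(z)\le\nu$, where
$$e(z)=\Big(\frac{f(z)-f(z^*)}{f(z_0)-f(z^*)}\Big)^{1/2}.$$

For a quadratic instance, $e(z)=\|z-z^*\|_A/\|z_0-z^*\|_A$, where $\|v\|_A^2=v^\top Av$. Throughout,

$$m\ge1,\qquad \kappa\ge2,\qquad 0<\nu\le\tfrac1{10},\qquad \ell=\ln(1/\nu),\qquad n=N/\ell .$$

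A preconditioner is a symmetric positive definite matrix, and $\preceq$ is the positive semidefinite order. We make the usual measurability assumptions.

**Assumption 1 (Common preconditioner).** There is a preconditioner $P_*$ such that, for almost every $x\sim\mathcal D$ and every $A\in\mathcal H_x$, the eigenvalues of $P_*A$ lie in $[1,\kappa]$. Equivalently,

$$A^{-1}\preceq P_*\preceq\kappa A^{-1}.\tag{1}$$

The learner knows $\kappa$ but not $P_*$. The condition numbers of the Hessians themselves are unrestricted. Appendix B relates the assumption to guaranteed progress.

**Definition 1 (Learned solver).** A learned solver with budget $H$ is a randomized algorithm that receives complete descriptions of $m$ training instances and the initial point of a test instance. It evaluates the test gradient at no more than $H$ adaptively chosen points, and then outputs a point $\hat z$. Its computation and memory are unrestricted.

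**Definition 2 (Learning curve).** $H^*(m,N,\kappa,\nu)$ is the least budget of a learned solver that achieves $\Pr[e(\hat z)\le\nu]\ge3/4$ for every distribution of quadratic instances satisfying Assumption 1.

All probabilities and expectations include the training sample, the test instance and the algorithm's own randomness.

## 3 Learning complexity of gradient descent algorithm

### 3.1 Gradient descent with a matrix step size

Given a preconditioner $P$ and a step size $\rho$, GD iterates $z_{t+1}=z_t-\rho P\nabla f(z_t)$. Its speed is governed by

$$\operatorname{cond}(P,x)=\frac{\sup_{A\in\mathcal H_x}\lambda_{\max}(PA)}{\inf_{A\in\mathcal H_x}\lambda_{\min}(PA)}.$$

With suitable scalar parameters, GD reaches error $\nu$ in $O(\ell\operatorname{cond}(P,x))$ iterations, and Nesterov's method does so in $O(\ell\sqrt{\operatorname{cond}(P,x)})$ iterations (Nesterov, 2004). Conversely, on a quadratic the spectral radius of $I-\rho PA$ is at least $1-2/(\operatorname{cond}(P,x)+1)$ for every $\rho$.

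### 3.2 A new learning algorithm

We use the log-determinant divergence

$$D(Q,P)=\operatorname{tr}(P^{-1}Q)-\ln\det(P^{-1}Q)-N=\sum_j\phi(\mu_j),\qquad \phi(\mu)=\mu-1-\ln\mu,$$

where the $\mu_j$ are the eigenvalues of $P^{-1}Q$. Byrd and Nocedal (1989) used this potential to analyze quasi-Newton methods.

**Algorithm 1.** Split the sample into $m_1=\lceil m/2\rceil$ instances $x_i$ and $m_2=\lfloor m/2\rfloor$ instances $x'_t$.

1. Let $P_0$ maximize $\ln\det P$ over all preconditioners with $P\preceq\kappa A^{-1}$ for every $A\in\bigcup_i\mathcal H_{x_i}$.
2. For an instance $x$, put
$$\mathcal K_x=\{Q:\ A^{-1}\preceq Q\preceq\kappa A^{-1}+P_0\ \text{ for all }A\in\mathcal H_x\}.$$
For $t=1,\dots,m_2$, let $P_t$ minimize $D(Q,P_{t-1})$ over $Q\in\mathcal K_{x'_t}$.
3. Return $\hat P=P_\tau$, with $\tau$ uniform on $\{0,\dots,m_2\}$.

Each optimization is a convex program, with finitely many matrix inequalities when the instances are quadratic. Step 1 is an extremal ellipsoid problem in the sense of John (1948). Step 2 uses the projections of Bregman (1967), and Step 3 is a standard online-to-batch conversion. The term $P_0$ in $\mathcal K_x$ makes $P_*+P_0$ feasible. That matrix is within divergence $N$ of $P_0$, even when $P_*$ is not, so the bounds below contain no factor $\ln\kappa$.

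**Lemma 1 (Error estimation for the first step).** Under Assumption 1, $\operatorname{tr}(P_0^{-1}P_*)\le N$. Moreover, for a test instance $x$ there is a subspace of codimension $r_0$, with $\mathbf E r_0\le2N/(m_1+1)$, on which

$$v^\top P_0v\le3\kappa\,v^\top A^{-1}v\qquad\text{for all }A\in\mathcal H_x .$$

**Lemma 2 (Error estimation for the projections).** Under Assumption 1, the quantity $\Delta=\min_{Q\in\mathcal K_x}D(Q,\hat P)$ for a test instance $x$ satisfies $\mathbf E\Delta\le N/(m_2+1)$.

Together, these lemmas control the whole spectrum of an unseen instance.

**Theorem 1 (Generalization guarantee for the spectrum).** Under Assumption 1, there is a random variable $X$ with $\mathbf EX\le18N/m$ and the following property. For every Hessian $A$ of the test instance, the eigenvalues $\lambda_j$ of $\hat PA$ satisfy

$$\#\{j:\lambda_j>8\kappa\}+\sum_{\lambda_j<1/2}\frac1{\lambda_j}\le X .$$

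The theorem is informative even when $m$ is much smaller than $N$. It counts the large outliers and weights the small ones by their reciprocals. Section 4 shows that this is the information CG needs.

### 3.3 Learning complexity of the condition number

A single outlying eigenvalue can slow GD down. Its learning complexity therefore has a threshold.

**Theorem 2 (Learning complexity for GD).** Consider distributions satisfying Assumption 1.

1. If $P$ is the inverse of a Hessian of one training instance, then $\operatorname{cond}(P,x)\le\kappa^2$ almost surely.
2. If $m\ge18N/\delta$, then with probability at least $1-\delta$ the spectrum of $\hat PA$ lies in $[1/2,8\kappa]$ for all $A\in\mathcal H_x$. In that case $\operatorname{cond}(\hat P,x)\le16\kappa$.
3. Let $N\ge2$, $0<\delta\le1/4$ and $m<N/(24\delta)$. For every algorithm that outputs a preconditioner $P$ from $m$ instances, some such distribution of quadratics has $\Pr[\operatorname{cond}(P,x)\ge\kappa^2]>\delta$.

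Thus $O(N/\delta)$ instances give GD the rate $O(\kappa\ell)$ and Nesterov's method the rate $O(\sqrt\kappa\,\ell)$, with probability $1-\delta$. The objectives need not be quadratic, and the learned matrix has $N(N+1)/2$ free entries.

## 4 Learning complexity of conjugate gradient algorithm

In this section all instances are quadratic. With $g_t=\nabla f(z_t)$ and $d_0=-Pg_0$, preconditioned CG iterates

$$z_{t+1}=z_t+\rho_td_t,\qquad d_{t+1}=-Pg_{t+1}+\eta_td_t,\qquad \rho_t=\frac{g_t^\top Pg_t}{d_t^\top Ad_t},\qquad \eta_t=\frac{g_{t+1}^\top Pg_{t+1}}{g_t^\top Pg_t}.$$

The first $t$ iterations use $t+1$ gradient evaluations. We use the classical facts that $e(z_t)$ is nonincreasing and that

$$e(z_t)\le\max_j|p(\lambda_j)|\tag{2}$$

for every polynomial $p$ of degree at most $t$ with $p(0)=1$. Here the $\lambda_j$ are the eigenvalues of $PA$. Let $M_\nu(P,x)$ be the first $t$ with $e(z_t)\le\nu$. Then $M_\nu(P,x)\le N$.

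We first need a convergence estimate of the kind developed by Axelsson and Lindskog (1986).

**Lemma 3 (Iteration estimate with outliers).** Let $0<a<b$, $r=\#\{j:\lambda_j>b\}$ and $\Xi=\sum_{\lambda_j<a}a/\lambda_j$. Then

$$M_\nu(P,x)\le r+4\sqrt{b/a}\,(\ell+\Xi).$$

For small samples we precondition with the inverse of the mean training Hessian $\bar A=\frac1m\sum_iA_i$. The next lemma uses the leave-one-out trace argument of Cohen et al. (2015). The passage from a trace bound to a cube-root iteration count is due to Spielman and Woo (2009).

**Lemma 4 (Spectrum under the mean Hessian).** Under Assumption 1, the eigenvalues of $\bar A^{-1}A$ for a test Hessian $A$ lie in $[1/\kappa,\kappa]$. For every $b>0$, the expected number of them exceeding $b$ is at most $N/m+N/b$.

Define

$$\Lambda(n)=\min\Big\{n,\ \kappa,\ \frac nm+(\kappa n)^{1/3},\ \sqrt{\kappa\Big(1+\frac nm\Big)}\Big\}.$$

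**Theorem 3 (Generalization guarantees for CG).** For every distribution of quadratics satisfying Assumption 1,

$$\mathbf EM_\nu(\bar A^{-1},x)\le5\ell\min\Big\{n,\ \kappa,\ \frac nm+(\kappa n)^{1/3}\Big\},\tag{3}$$

$$\mathbf EM_\nu(\hat P,x)\le\frac{18N}m+102\,\ell\sqrt{\kappa\Big(1+\frac nm\Big)}.\tag{4}$$

Take $P=\hat P$ if the last term attains the minimum in $\Lambda(n)$, and $P=\bar A^{-1}$ otherwise. Then $\mathbf EM_\nu(P,x)\le120\,\ell\Lambda(n)$.

We next show that no solver does better. The plan is to find $20m$ independent hard problems that nevertheless share a preconditioner. A sample of size $m$ then says nothing useful about most of them.

The hard problems are Wishart systems. Write $W\sim\mathcal W(k,s)$ if $W=GG^\top$, where $G$ is a $k\times(k+s)$ matrix of independent standard Gaussians. Braverman et al. (2020) used the fact that adaptive queries leave a Wishart Schur complement. We combine that fact with a negative moment of the residual to obtain the dependence on $\nu$.

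**Lemma 5 (Hardness of one system).** Let $k\ge48$, $s=\lceil\ell\rceil$ and $W\sim\mathcal W(k,s)$, and let $u$ be a fixed unit vector. Suppose an algorithm computes at most $k/8$ adaptively chosen products with $W$ and outputs $y$. Then

$$\Pr\big[\|y-W^{-1}u\|_W\le\nu\|W^{-1}u\|_W\big]\le\tfrac12 .$$

The following lemma gives three ways to fit many such systems under one preconditioner.

**Lemma 6 (A common preconditioner for unrelated systems).** Let $\theta\ge1$, $0<K\le\theta$, $J\ge20$ and $k\le N$. Let $S_1,\dots,S_J$ be fixed positive definite $k\times k$ matrices with

$$\|S_i\|\le\theta,\qquad\|S_i^{-1}\|\le K,\qquad\operatorname{tr}S_i^{-1}\le\ell K.\tag{5}$$

For $N\times k$ matrices $U_i$ with orthonormal columns, put $A_i=I+U_i(S_i-I)U_i^\top$. In each of the following cases there is a preconditioner $P_*$ for which every $P_*A_i$ has its spectrum in $[1,66\theta]$.

- (a) $K\le1$, and the $U_i$ are arbitrary.
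- (b) $Jk\le N$, and the $U_i$ have mutually orthogonal ranges.
- (c) $J\ell K\le N$ and $kK\le N$, and the $U_i$ are independent and uniformly distributed. Here the conclusion holds with probability at least $0.99$.

The condition $kK\le N$ in (c) does not involve the number of systems. It is the source of the plateau.

**Theorem 4 (Lower bound for all learned solvers).** There is an absolute constant $c_1>0$ with the following property. Every learned solver with budget less than $c_1\ell\Lambda(n)$ has $\Pr[e(\hat z)\le\nu]<3/4$ on some distribution of quadratics satisfying Assumption 1.

By Theorem 3 and Markov's inequality, $\lfloor480\,\ell\Lambda(n)\rfloor$ iterations of CG succeed with probability at least $3/4$. Since $\ell\Lambda(n)\ge1$, we obtain our main result.

**Theorem 5 (The learning curve).** For all $m,N\ge1$, $\kappa\ge2$ and $0<\nu\le1/10$, the learning curve for quadratics under Assumption 1 satisfies

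$$c_1\,\ell\,\Lambda(N/\ell)\ \le\ H^*(m,N,\kappa,\nu)\ \le\ 481\,\ell\,\Lambda(N/\ell).$$

The upper bound is attained by CG with a learned preconditioner.

When $\sqrt\kappa\le n\le\kappa^2$, the curve has four phases.

| Sample size $m$ | Order of $H^*/\ell$ | Attained by CG with |
|---|---|---|
| $1$ to $n^{2/3}\kappa^{-1/3}$ | $\min\{\kappa,n/m\}$ | $\bar A^{-1}$ |
| $n^{2/3}\kappa^{-1/3}$ to $(\kappa n)^{1/3}$ | $(\kappa n)^{1/3}$ | $\bar A^{-1}$ |
| $(\kappa n)^{1/3}$ to $n$ | $\sqrt{\kappa n/m}$ | $\hat P$ |
| $n$ or more | $\sqrt\kappa$ | $\hat P$ |

In the second phase, multiplying the sample size by $(\kappa^2/n)^{1/3}$ gains only a constant factor. The last phase has the classical rate of CG with $P_*$ known. Inverting the curve gives the number of instances needed to approach that rate.

**Corollary 1 (Sample complexity).** There are absolute constants $C_2,c_2>0$ such that the following holds in the setting of Theorem 5. If $C_2\le R\le c_2\min\{\sqrt\kappa,(n/\sqrt\kappa)^{1/3}\}$, then the least $m$ with $H^*\le R\sqrt\kappa\,\ell$ is $\Theta\big(N/(R^2\ln(1/\nu))\big)$.

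Finally, consider the sum-of-distances cost of Jiao, Liu and Chen (2024), in the normalized energy-norm form $c=\sum_{t\ge0}e(z_t)$. We allow any learned method that computes $z_t$ with at most $t+1$ gradient evaluations. This includes their iterations with constant step size and conjugate parameter.

**Corollary 2 (Sum of distances).** Over distributions of quadratics satisfying Assumption 1, the minimax value of $\mathbf Ec$ with $m$ training instances is $\Theta(\Lambda(N))$. It is attained, up to a constant, by CG with a learned preconditioner.

## 5 Conclusion

For quadratic problems that share an unknown preconditioner, we determined the optimal trade-off between training instances and gradient evaluations, and showed that preconditioned CG attains it. For twice differentiable objectives under the same assumption, the sample size needed for condition number $O(\kappa)$ is linear in the dimension.

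The model has limitations. It assumes a common spectral interval with $\kappa$ known. It does not charge for training or for applying a dense preconditioner, and it uses exact arithmetic. The full curve remains open for nonquadratic objectives, for instances with different unknown scales, and for training instances seen only through a few gradients.

## Appendix

### A. Notation table

| Symbol | Meaning |
|---|---|
| $N$, $m$ | Dimension and number of training instances |
| $\nu$, $\ell$, $n$ | Target error, $\ln(1/\nu)$ and $N/\ell$ |
| $P_*$, $\kappa$ | Unknown common preconditioner and its spectral bound |
| $\mathcal H_x$ | Set of Hessians of instance $x$ |
| $\hat P$, $\bar A$ | Output of Algorithm 1 and mean training Hessian |
| $M_\nu(P,x)$ | Number of CG iterations needed for error $\nu$ |
| $\langle Y,P\rangle$ | $\operatorname{tr}(YP)$ for symmetric matrices |

### B. Details of Assumption 1

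Gupta and Roughgarden, and Jiao, Liu and Chen, assume that every admissible step size reduces the distance to the minimizer by a factor $1-\beta$. Assumption 1 asks for a contraction from only one matrix step size, in a norm that the learner does not know.

To see this, write $\nabla f(z)=\tilde A(z-z^*)$, where $\tilde A$ is the average Hessian on the segment from $z^*$ to $z$. By (1), $P_*^{-1}\preceq\tilde A\preceq\kappa P_*^{-1}$. With $\beta=2/(\kappa+1)$, it follows that

$$\|z-\beta P_*\nabla f(z)-z^*\|_{P_*^{-1}}\le(1-\beta)\|z-z^*\|_{P_*^{-1}}.$$

A typical example is $A=\sum_jw_jB_j$ with fixed $B_j\succeq0$, where each random weight $w_j$ lies in $[w_j^*,\kappa w_j^*]$ for an unknown $w_j^*$. This covers weighted least squares and discretized diffusion equations with random coefficients. One may take $P_*=(\sum_jw_j^*B_j)^{-1}$ whenever this inverse exists.

### C. Proof of Lemma 1

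For an instance $x$, let $\mathcal U_x$ be the set of symmetric $P$ with $P\preceq\kappa A^{-1}$ for all $A\in\mathcal H_x$. It is closed and convex, and it is closed under subtracting positive semidefinite matrices. It contains $P_*$, so $0$ is an interior point. Its positive semidefinite part is compact. Hence $\ln\det$ has a unique positive definite maximizer on any nonempty finite family of such constraints.

First-order optimality of $P_0$ gives $\langle P_0^{-1},P_*-P_0\rangle\le0$, which is the first claim.

Now append the test instance as $x_{m_1+1}$. Let $P_+$ be the maximizer for all $m_1+1$ instances, and let $P^{(i)}$ be the maximizer with instance $i$ omitted. Let $r^{(i)}$ count the eigenvalues of $P_+^{-1}P^{(i)}$ that exceed $3$. We claim that

$$\sum_ir^{(i)}\le2N.\tag{6}$$

After a congruence transformation we may assume $P_+=I$. The sets $\mathcal U_{x_i}$ have a common interior point, so the normal cone of their intersection is the sum of their normal cones. Optimality therefore gives

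$$I=\sum_iY_i,\qquad\langle Y_i,P-I\rangle\le0\quad\text{for all }P\in\mathcal U_{x_i}.$$

Taking $P=I-vv^\top$ shows that $Y_i\succeq0$, and hence also $Y_i\preceq I$. Put $y_i=\operatorname{tr}Y_i$, so that $\sum_iy_i=N$.

Fix $i$. Since $P^{(i)}\in\mathcal U_{x_j}$ for all $j\ne i$, we have $\langle I-Y_i,P^{(i)}\rangle\le N-y_i$. Since $I$ is feasible for the problem that defines $P^{(i)}$, we also have $\operatorname{tr}(P^{(i)})^{-1}\le N$.

Let $p_j$ be the eigenvalues of $P^{(i)}$, and let $t_j\in[0,1]$ be the diagonal entries of $Y_i$ in a corresponding orthonormal eigenbasis. Then $\sum_jt_j=y_i$, and the two inequalities give

$$\sum_j\Big[(1-t_j)\Big(p_j+\frac1{p_j}-2\Big)+t_j\Big(1+\frac1{p_j}\Big)\Big]\le(N-y_i)+N-2(N-y_i)+y_i=2y_i .$$

Every summand is nonnegative, and it is at least $1$ when $p_j>3$. Thus $r^{(i)}\le2y_i$, which proves (6).

By exchangeability, $r_0=r^{(m_1+1)}$ has expectation at most $2N/(m_1+1)$. Finally, $P^{(m_1+1)}=P_0$. So on a subspace of codimension $r_0$ we have $v^\top P_0v\le3v^\top P_+v\le3\kappa\,v^\top A^{-1}v$ for every test Hessian $A$. ∎

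### D. Proof of Lemma 2

Put $\tilde P=P_*+P_0$. By (1), $\tilde P\in\mathcal K_x$ for almost every $x$. Thus $\mathcal K_x$ is a nonempty compact convex set of positive definite matrices, and the projections exist. By Lemma 1,

$$D(\tilde P,P_0)=\operatorname{tr}(P_0^{-1}P_*)-\ln\det(I+P_0^{-1}P_*)\le N .$$

For the analysis, run Step 2 once more with an additional independent instance $x'_{m_2+1}$. Direct expansion and first-order optimality of $P_t$ give

$$D(\tilde P,P_{t-1})-D(\tilde P,P_t)-D(P_t,P_{t-1})=\langle P_{t-1}^{-1}-P_t^{-1},\tilde P-P_t\rangle\ge0 .$$

Summing over $t$ yields $\sum_{t=0}^{m_2}D(P_{t+1},P_t)\le N$.

The instance $x'_{t+1}$ is independent of $(P_0,P_t)$. Hence $\mathbf ED(P_{t+1},P_t)=\mathbf E\min_{Q\in\mathcal K_x}D(Q,P_t)$ for a test instance $x$. Averaging over $t$ proves the lemma. ∎

### E. Proof of Theorem 1

Let $Q\in\mathcal K_x$ attain $\Delta$, and let $\mu_j$ be the eigenvalues of $\hat P^{-1}Q$. We have $\phi(\mu)\ge1/7$ for $\mu\le1/2$, and $\phi(\mu)\ge\mu/7$ for $\mu\ge2$. With $r_1=\#\{j:\mu_j<1/2\}$, this gives

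$$r_1+\sum_{\mu_j>2}\mu_j\le7\Delta.\tag{7}$$

Fix $A\in\mathcal H_x$. The numbers $1/\lambda_j$ are the eigenvalues of $\hat P^{-1}A^{-1}$. Since $A^{-1}\preceq Q$, they are bounded by the $\mu_j$ when both lists are sorted. Therefore

$$\sum_{\lambda_j<1/2}\frac1{\lambda_j}\le\sum_{\mu_j>2}\mu_j .$$

On a subspace of codimension $r_1$,

$$v^\top\hat Pv\le2v^\top Qv\le2\kappa\,v^\top A^{-1}v+2v^\top P_0v .$$

On its intersection with the subspace of Lemma 1, the right side is at most $8\kappa\,v^\top A^{-1}v$. By the min–max principle, at most $r_0+r_1$ eigenvalues of $\hat PA$ exceed $8\kappa$.

By (7), the variable $X=r_0+7\Delta$ has the required property. Both $m_1+1$ and $m_2+1$ are at least $m/2$, so $\mathbf EX\le4N/m+14N/m$. ∎

### F. Proof of Theorem 2

By (1), Hessians $A$ and $A'$ of two instances satisfy $A'/\kappa\preceq A\preceq\kappa A'$. This proves part 1.

If $X<1$ in Theorem 1, no eigenvalue lies outside $[1/2,8\kappa]$. Since $\Pr[X\ge1]\le18N/m$, part 2 follows.

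For part 3, let $J=\lfloor N/2\rfloor\ge N/3$, and draw independent uniform signs $\sigma_1,\dots,\sigma_J$. Let $A_j$ be diagonal, with entries $\kappa^{\sigma_j}$ and $\kappa^{-\sigma_j}$ in positions $2j-1$ and $2j$, and ones elsewhere. Give each $A_j$ probability $4\delta/J$, and give the remaining probability to $I$. All instances have $z_0=0$ and the same nonzero linear term.

Assumption 1 holds with a diagonal $P_*$. Its entry is $\kappa$ at each position where some $A_j$ has the entry $1/\kappa$, and $1$ elsewhere.

With probability at least $4\delta(1-4\delta m/J)>2\delta$, the test Hessian is an $A_j$ that does not occur in the sample. On this event, $\sigma_j$ is uniform and independent of the output $P$. Two diagonal entries of $A_j^{1/2}PA_j^{1/2}$ are $\kappa^{\sigma_j}P_{2j-1,2j-1}$ and $\kappa^{-\sigma_j}P_{2j,2j}$. For at least one of the two signs, the larger is at least $\kappa^2$ times the smaller, and then $\operatorname{cond}(P,x)\ge\kappa^2$.

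Averaged over the signs, the probability of $\operatorname{cond}(P,x)\ge\kappa^2$ therefore exceeds $\delta$. So it exceeds $\delta$ for some fixed choice of signs. ∎

### G. Proof of Lemma 3

Let $q=\lceil\sqrt{b/a}\rceil\le2\sqrt{b/a}$, let $T_q$ be the Chebyshev polynomial, and put

$$F(\lambda)=T_q\Big(\frac{b+a-2\lambda}{b-a}\Big)\Big/\,T_q\Big(\frac{b+a}{b-a}\Big).$$

Then $F(0)=1$, and on $[a,b]$,

$$|F|\le2\Big(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\Big)^q\le2e^{-2}<\frac13 .$$

The function $F$ is convex on $[0,a]$, so $1-F(\lambda)\ge2\lambda/(3a)$ there. Define

$$p(\lambda)=F(\lambda)^{\lceil\ell+\Xi\rceil}\prod_{\lambda_j<a}\Big(1-\frac{1-F(\lambda)}{1-F(\lambda_j)}\Big)\prod_{\lambda_j>b}\Big(1-\frac\lambda{\lambda_j}\Big).$$

This polynomial has $p(0)=1$ and vanishes at every eigenvalue outside $[a,b]$.

On $[a,b]$ we have $0\le1-F\le4/3$. So the factor belonging to $\lambda_j<a$ has modulus at most $2a/\lambda_j\le e^{a/\lambda_j}$. The factors belonging to $\lambda_j>b$ have modulus at most $1$. Hence $|p|\le3^{-(\ell+\Xi)}e^{\Xi}\le\nu$ on $[a,b]$.

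At most $\Xi$ eigenvalues lie below $a$. Therefore

$$\deg p\le r+q(\ell+2\Xi+1)\le r+4\sqrt{b/a}\,(\ell+\Xi),$$

and (2) completes the proof. ∎

### H. Proof of Lemma 4

Both $A$ and $\bar A$ lie between $P_*^{-1}$ and $\kappa P_*^{-1}$, which gives the first claim.

Let $\Sigma=m\bar A+A$ be the sum of all $m+1$ Hessians. The $m+1$ numbers $\operatorname{tr}(\Sigma^{-1}A_i)$, with $A_{m+1}=A$, are exchangeable and sum to $N$. So the eigenvalues $\lambda_j$ of $\bar A^{-1}A$ satisfy

$$\mathbf E\sum_j\frac{\lambda_j}{m+\lambda_j}=\mathbf E\operatorname{tr}(\Sigma^{-1}A)=\frac N{m+1}.$$

Each $\lambda_j>b$ contributes at least $b/(m+b)$. Their expected number is thus at most $\frac N{m+1}(1+\frac mb)\le\frac Nm+\frac Nb$. ∎

### I. Proof of Theorem 3

For (3), finite termination gives the bound $N=\ell n$. Lemmas 3 and 4, with $a=1/\kappa$ and $b=\kappa$, give the bound $4\kappa\ell$.

If $\kappa n>1$, take $a=1/\kappa$ and $b=n^{2/3}\kappa^{-1/3}>a$. Then $\Xi=0$, and

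$$\mathbf EM_\nu\le\frac Nm+\frac Nb+4\ell\sqrt{\kappa b}=\frac Nm+5\ell(\kappa n)^{1/3}.$$

If $\kappa n\le1$, then $n\le(\kappa n)^{1/3}$, and finite termination already gives this bound.

For (4), take $X$ from Theorem 1, $b=8\kappa$ and $a=\ell/(2(\ell+X))\le1/2$. Then $r\le X$ and $\Xi\le aX\le\ell/2$. By Lemma 3,

$$M_\nu(\hat P,x)\le X+24\,\ell\sqrt{\kappa(1+X/\ell)}.$$

Jensen's inequality and $24\sqrt{18}<102$ give (4).

Finally, suppose that the last term attains the minimum in $\Lambda(n)$. It is then at most $\kappa$, so $n/m\le\kappa$ and $n/m\le\sqrt{\kappa n/m}\le\Lambda(n)$. The right side of (4) is therefore at most $120\,\ell\Lambda(n)$. In every other case, (3) applies. ∎

### J. Proof of Lemma 5

We use three facts. The first two are standard properties of $W\sim\mathcal W(q,s)$ and a fixed unit vector $v$ (Muirhead, 1982, Section 3.2).

**(W1)** One can write $W=ww^\top+W'$ with $w=\xi v+g$ and $\xi>0$. Here $\xi^2\sim\chi^2_{q+s}$, the vector $g$ is standard Gaussian on $v^\perp$, and $W'\sim\mathcal W(q-1,s)$ is supported on $v^\perp$. The three are independent.

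**(W2)** $1/(v^\top W^{-1}v)\sim\chi^2_{s+1}$.

**(W3)** If $g$ is standard Gaussian in $\mathbb R^q$ and $q>4$, then $\mathbf E\|h+g\|^{-2}\le(\|h\|^2+q-4)^{-1}$ for every $h$.

To check (W3), recall that $\|h+g\|^2$ is a mixture of $\chi^2_{q+2Z}$ laws, with $Z$ Poisson of mean $\|h\|^2/2$. The expectation is thus $\omega=\mathbf E(q-2+2Z)^{-1}$. The Poisson shift identity gives $\|h\|^2\omega=\mathbf E\frac{2Z}{q-4+2Z}$. Also $(q-4)\omega\le\mathbf E\frac{q-4}{q-4+2Z}$. Adding the two proves (W3).

*Reduction.* Condition on the algorithm's randomness. By orthogonalizing and padding the queries, we may assume that they are orthonormal vectors $v_1,v_2,\dots$. With one extra query, we may also assume that $y\in\operatorname{span}(v_1,\dots,v_t)$, where $t=\lfloor k/8\rfloor+1\le k/6$.

Let $E_j=\operatorname{span}(v_1,\dots,v_j)^\perp$. Repeated use of (W1) gives

$$W=\sum_{i\le j}w_iw_i^\top+W_j,\qquad w_i=\xi_iv_i+g_i .$$

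The vectors $w_1,\dots,w_j$ determine the first $j$ answers, and hence $v_{j+1}$. Conditionally on them, $W_j\sim\mathcal W(k-j,s)$ on $E_j$.

*The residual.* Put $u_0=u$ and $u_j=u_{j-1}-(v_j^\top u_{j-1})\,w_j/\xi_j$. Then $u_j\in E_j$ and $u-u_j\in\operatorname{span}(w_1,\dots,w_j)$.

Let $L=[w_1,\dots,w_t]$. Its range is a complement of $E_t$, and $W=LL^\top+W_t$. Consequently, for $\alpha\in\mathbb R^t$ and $h\in E_t$,

$$(L\alpha+h)^\top W^{-1}(L\alpha+h)=\|\alpha\|^2+h^\top W_t^{-1}h,$$

where the last inverse is taken on $E_t$. Since $W_ty=0$, the vector $u-Wy$ has this form with $h=u_t$. The error $\mathcal E=\|y-W^{-1}u\|_W$ therefore satisfies $\mathcal E^2\ge u_t^\top W_t^{-1}u_t$. By (W2),

$$\mathbf E\,\mathcal E^{-2}\le(s+1)\,\mathbf E\|u_t\|^{-2}.\tag{8}$$

*One step.* Condition on the first $j-1$ steps and rescale so that $\|u_{j-1}\|=1$. Put $\gamma=v_j^\top u_{j-1}$ and $q=k-j$. Then $u_j=h-\gamma g_j/\xi_j$, where $h\in E_j$ and $\|h\|^2=1-\gamma^2$. By (W3) and convexity of the reciprocal,

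$$\mathbf E\big[\|u_j\|^{-2}\mid\xi_j\big]\le\frac1{1-\gamma^2+\gamma^2(q-4)/\xi_j^2}\le1-\gamma^2+\frac{\gamma^2\xi_j^2}{q-4}.$$

Since $\mathbf E\xi_j^2=q+1+s$, each step multiplies $\mathbf E\|u_j\|^{-2}$ by at most $1+(s+5)/(q-4)$. In particular, $u_j\ne0$ almost surely. For $j\le k/6$ and $k\ge48$ we have $q-4\ge3k/4$. Hence

$$\mathbf E\|u_t\|^{-2}\le e^{2(s+5)/9}.\tag{9}$$

*Conclusion.* Let $\mathcal E_0=\|W^{-1}u\|_W$. By (W2), $\mathbf E\,\mathcal E_0^2=1/(s-1)$. Markov's inequality, the Cauchy–Schwarz inequality, (8) and (9) give

$$\Pr[\mathcal E\le\nu\mathcal E_0]\le\nu\,\mathbf E\frac{\mathcal E_0}{\mathcal E}\le\nu\sqrt{\frac{s+1}{s-1}}\;e^{(s+5)/9}\le\sqrt2\,e^{2/3-8\ell/9}<\frac12 .$$

The last two steps use $3\le s\le\ell+1$ and $\ell\ge\ln10$. ∎

### K. Proof of Lemma 6

In case (a), take $P_*=I$. In the other two cases, put

$$R_i=U_iS_i^{-1}U_i^\top,\qquad R_{-i}=\sum_{j\ne i}R_j,\qquad P_*=I+\sum_jR_j .$$

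Since $A_i^{-1}=I-U_iU_i^\top+R_i\preceq P_*$, every eigenvalue of $P_*A_i$ is at least $1$.

For the upper bound, note that $\|A_i\|\le\theta$, that $A_i^{1/2}R_iA_i^{1/2}=U_iU_i^\top$, and that $A_i\preceq I+\theta U_iU_i^\top$. Therefore

$$\lambda_{\max}(P_*A_i)\le\theta+1+\|R_{-i}^{1/2}A_iR_{-i}^{1/2}\|\le\theta+1+\|R_{-i}\|+\theta\|U_i^\top R_{-i}U_i\|.\tag{10}$$

In case (b), $\|R_{-i}\|\le K\le\theta$ and the last term vanishes, so the claim follows.

In case (c), fix a unit vector $v$. The vector $U_j^\top v$ is distributed as the first $k$ coordinates of a uniform unit vector in $\mathbb R^N$. A standard Gaussian vector has independent direction and length, and its mean squared length is $N$. Jensen's inequality over the length gives, for a standard Gaussian $g\in\mathbb R^k$,

$$\mathbf E\exp\Big(\frac{N\,v^\top R_jv}{4K}\Big)\le\mathbf E\exp\Big(\frac{g^\top S_j^{-1}g}{4K}\Big)=\det\Big(I-\frac{S_j^{-1}}{2K}\Big)^{-1/2}\le e^{\ell/2}.$$

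The last step uses (5) and the inequality $-\frac12\ln(1-y)\le y$ on $[0,1/2]$. Let $B$ be the sum of any fixed subset of the $R_j$. By independence,

$$\Pr\Big[v^\top Bv\ge\frac{4K}N\Big(\frac{J\ell}2+h\Big)\Big]\le e^{-h}\qquad(h>0).$$

The unit sphere of a $q$-dimensional subspace has a $1/4$-net with at most $9^q$ points. The norm of a symmetric form on that subspace is at most twice its largest modulus on the net. Take $h=J+q\ln9$ and use $\ell\ge2$. With probability at least $1-e^{-J}$, the compression of $B$ to a fixed $q$-dimensional subspace then has norm at most

$$\frac{8K}N(J\ell+3q)\le8+\frac{24Kq}N .$$

Apply this once to $\sum_jR_j$ on $\mathbb R^N$. For each $i$, apply it also to $R_{-i}$ on the range of $U_i$, which is independent of $R_{-i}$. With probability at least $1-(J+1)e^{-J}\ge0.99$, we obtain for all $i$

$$\|R_{-i}\|\le8+24K\le32\theta,\qquad\|U_i^\top R_{-i}U_i\|\le32 .$$

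The right side of (10) is then at most $66\theta$. ∎

### L. Proof of Theorem 4

We use two known estimates for a $k\times(k+s)$ standard Gaussian matrix $G$ with $k,s\ge2$.

**(G1)** With probability at least $1-2e^{-k/2}$, all singular values of $G$ are within $2\sqrt k$ of $\sqrt{k+s}$ (Davidson and Szarek, 2001, Theorem II.13).

**(G2)** $\mathbf E\|G\|\le2\sqrt{k+s}$, $\ \mathbf E\|G^\dagger\|\le e\sqrt{k+s}/s$, and $\mathbf E\operatorname{tr}(GG^\top)^{-1}=k/(s-1)$ (Halko, Martinsson and Tropp, 2011, Propositions 10.1 and 10.2).

Write $\Lambda=\Lambda(n)$. Let $c_0>0$ be a sufficiently small absolute constant, and put

$$k=\lfloor c_0\ell\Lambda\rfloor\le N,\qquad s=\lceil\ell\rceil,\qquad J=20m .$$

If $k<48$, then $\ell\Lambda<48/c_0$, and it suffices to show that one evaluation is necessary. Take $A=I$, $z_0=0$ and a linear term equal to one of two opposite unit vectors, each with probability $1/2$. A solver that makes no evaluation succeeds with probability at most $1/2$.

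Now assume $k\ge48$. We show that a budget of at most $k/8$ is insufficient. Together with the previous paragraph, this proves the theorem with $c_1=c_0/48$.

*Step 1: construction.* We will choose a deterministic scalar $\alpha>0$ and an event $\mathcal G$ of probability at least $0.97$ for $W\sim\mathcal W(k,s)$. Draw $W_1,\dots,W_J$ independently from this law conditioned on $\mathcal G$. Choose $U_1,\dots,U_J$ independently of them, and put

$$S_i=\alpha W_i,\qquad A_i=I+U_i(S_i-I)U_i^\top .$$

Instance $i$ has Hessian $A_i$, initial point $0$ and linear term $b=U_iu$, where $u\in\mathbb R^k$ is a fixed unit vector. Let $\mathcal D$ be uniform on these $J$ instances. We claim that the choices can be made so that $\mathcal D$ satisfies Assumption 1 with probability at least $0.99$.

Suppose first that $k\le s/200$. Let $\mathcal G$ be the event in (G1), and let $\alpha=(\sqrt{k+s}-2\sqrt k)^{-2}$. Every $S_i$ then has its spectrum in $[1,2]$. So $P_*=I$ works, for any fixed $U_i$.

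Suppose next that $k>s/200$. Since $k\le c_0\kappa\ell$, we have $\kappa>1/(200c_0)\ge66$. Put $\theta=\kappa/66\ge1$. Let $\mathcal G$ be the event that each of the three variables in (G2) is at most $100$ times the stated bound on its mean. By Markov's inequality, $\Pr[\mathcal G]\ge0.97$.

Take $\alpha=\theta/(40000(k+s))$. Since $k+s\le201k$, there is an absolute constant $C$ such that on $\mathcal G$,

$$\|S_i\|\le\theta,\qquad\|S_i^{-1}\|\le\frac{Ck^2}{\kappa\ell^2},\qquad\operatorname{tr}S_i^{-1}\le\frac{Ck^2}{\kappa\ell}.$$

For $c_0\le1/C$, condition (5) thus holds with $K=c_0\Lambda^2/\kappa$. Since $\Lambda\le\kappa$, we also have $K\le c_0\kappa\le\theta$. One of the three cases of Lemma 6 now applies.

- If $m\ge n$, then $\Lambda^2\le2\kappa$. Hence $K\le2c_0\le1$, which is case (a).
- If $m<n$ and $n/m\ge(\kappa n)^{1/3}$, then $\Lambda\le2n/m$. Hence $Jk\le40c_0N\le N$, which is case (b).
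- Otherwise $\Lambda^2\le2\kappa n/m$ and $\Lambda^3\le8\kappa n$. Hence $J\ell K\le40c_0N\le N$ and $kK\le8c_0^2N\le N$, which is case (c).

Choosing the $U_i$ as in the relevant case proves the claim.

*Step 2: the solver fails.* Fix a solver with budget at most $k/8$. If it is undefined on some inputs, extend it arbitrarily within the budget. Run it on the random distribution $\mathcal D$. The test index $i$ occurs among the training indices with probability at most $m/J=1/20$.

Suppose that it does not occur. Condition on all the indices, all the $U_j$, all the $W_j$ with $j\ne i$, and the solver's randomness. The matrix $W_i$ still has law $\mathcal W(k,s)$ conditioned on $\mathcal G$. Each gradient evaluation can be simulated with one product with $W_i$.

The minimizer is $z^*=U_iS_i^{-1}u$. With $y=\alpha U_i^\top\hat z$, we therefore have

$$e(\hat z)\ge\frac{\|y-W_i^{-1}u\|_{W_i}}{\|W_i^{-1}u\|_{W_i}}.$$

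By Lemma 5, the conditional probability of success is at most $0.5/0.97$. The overall probability of success is thus at most $0.05+0.5/0.97<0.57$.

If the solver succeeded with probability $3/4$ on every distribution satisfying Assumption 1, the overall probability would be at least $0.99\cdot0.75>0.74$. This is a contradiction. ∎

### M. Proof of Corollary 1

Take $C_2=481\sqrt2$ and $c_2=\min\{c_1,1\}/2$. The range of $R$ implies $n/R^2\ge1$.

If $m\ge C_2^2n/R^2$, Theorem 5 gives $H^*\le481\,\ell\sqrt{\kappa(1+n/m)}\le R\sqrt\kappa\,\ell$.

Conversely, $H^*\le R\sqrt\kappa\,\ell$ implies $\Lambda(n)\le R\sqrt\kappa/c_1$. By the range of $R$, each of $n$, $\kappa$ and $(\kappa n)^{1/3}$ is at least $R\sqrt\kappa/c_2>R\sqrt\kappa/c_1$. So the last term attains the minimum in $\Lambda(n)$, and $m\ge c_1^2n/R^2$. ∎

### N. Proof of Corollary 2

Use the preconditioner $P$ that Theorem 3 selects for $\nu=1/10$. Neither $\bar A$ nor $\hat P$ depends on $\nu$. For fixed $N$, multiplying $\ell$ by $j\ge1$ multiplies the right sides of (3) and (4) by at most $j$. Hence $\mathbf EM_{10^{-j}}(P,x)=O(j\Lambda(N))$. Since $e(z_t)$ is nonincreasing,

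$$\mathbf Ec\le\sum_{j\ge1}10^{1-j}\,\mathbf EM_{10^{-j}}(P,x)=O(\Lambda(N)).$$

Conversely, suppose that a method has $\mathbf Ec\le\bar c$ on every admissible distribution. Then $\bar c\ge e(z_0)=1$. Let $H=\lceil40\bar c\rceil$, and output $z_t$ for a uniform $t\in\{0,\dots,H-1\}$. This uses at most $H$ evaluations and has expected error at most $1/40$. By Markov's inequality, the error is at most $1/10$ with probability at least $3/4$. Theorem 5 now gives

$$41\bar c\ge H^*(m,N,\kappa,1/10)=\Omega(\Lambda(N)).\qquad∎$$
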